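\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\setA}{\mathscr{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ecc}{ecc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{quoted}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The optimal rate of linear relaxation for the joint spectral radius,\\ without irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozyakin's linear relaxation procedure produces a sequence of norms together with upper and lower bounds for the joint spectral radius of a finite set of real $m\times m$ matrices. Its convergence was proved for irreducible sets, and its rate was left open. We show that, with relaxation parameter $1/2$ and the current upper bound as the scaling factor, the error of the upper bound after $n$ steps is at most an absolute constant times $\sqrt{m/n}$ times the initial upper bound. This holds for every matrix set, reducible or not, and every initial norm. For $m\ge2$ and $n\ge4m$ no choice of the parameters gives a better worst-case order, even for irreducible pairs. An estimate is also given for arbitrary parameters, including Kozyakin's original ones. If a Barabanov norm exists then, for either choice, the gap between the two bounds is $o(n^{-1/2})$ and the norms converge to a Barabanov norm. The latter convergence can be arbitrarily slow, already in the plane.

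\medskip\noindent
\textbf{AMS Subject Classification:} 15A18; 15A60; 47H09; 65F15
\end{abstract}

\section{Introduction}\label{S-intro}

Throughout the paper $\setA=\{A_1,\ldots,A_r\}$ is a set of real $m\times m$ matrices, not all zero. Norms in $\R^m$ are treated as functions and denoted by capital letters, and inequalities between them are pointwise. For a seminorm $N$ put
\[
(TN)(x)=\max_i N(A_ix).
\]
The map $T$ takes seminorms to seminorms. It is order-preserving, positively homogeneous and subadditive. If $N$ is a norm, then $\max_{x\ne0}T^kN(x)/N(x)$ is the largest operator norm of a product of $k$ matrices from $\setA$. The number
\[
\rho=\rho(\setA)=\lim_{k\to\infty}\Bigl(\max_{x\neq0}\frac{T^kN(x)}{N(x)}\Bigr)^{1/k},
\]
which is the same for all $N$, is the \emph{joint spectral radius} of $\setA$ \cite{RS}. It equals the generalized spectral radius, defined through the eigenvalues of the products \cite{BW}. Each norm $N$ gives two numbers
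\[
\rho^+(N)=\max_{x\ne0}\frac{TN(x)}{N(x)},\qquad
\rho^-(N)=\min_{x\ne0}\frac{TN(x)}{N(x)}.
\]
Iterating the inequalities $\rho^-(N)N\le TN\le\rho^+(N)N$ we see that
\begin{equation}\label{E-bounds}
\rho^-(N)\le\rho_{\min}\le\rho\le\rho^+(N),\qquad\text{where}\quad
\rho_{\min}=\inf_{\mathcal E}\rho(\setA|_{\mathcal E})
\end{equation}
and $\mathcal E$ runs over the nonzero subspaces invariant under all $A_i$. If $\R^m$ is the only such subspace, the set $\setA$ is \emph{irreducible}.

A norm $N^*$ with $TN^*=\rho N^*$, for which all the numbers in (\ref{E-bounds}) coincide, is a \emph{Barabanov norm}. Every irreducible set has one \cite{Bar}, while a reducible set may have none. Two norms are compared by their \emph{eccentricity}
\[
\ecc(N,V)=\max_{x\ne0}\frac{N(x)}{V(x)}\cdot\max_{x\ne0}\frac{V(x)}{N(x)}.
\]

Methods for computing $\rho$ include branch and bound over matrix products \cite{Grip}, the Gelfand formula with a priori error estimates \cite{KozG}, and invariant polytopes \cite{GP}. Kozyakin proposed two procedures that approximate $\rho$ and a Barabanov norm together: max-relaxation \cite{KozM,KozN} and linear relaxation \cite{Koz}. The second one is our subject. It replaces the current norm $N_n$ by a positive combination of $N_n$ and $TN_n$. The main result of \cite{Koz} states that, for an irreducible set and relaxation parameters bounded away from $0$ and $1$, the numbers $\rho^\pm(N_n)$ tend to $\rho$ and the norms $N_n$ tend to a Barabanov norm. The proof is by compactness, and the speed of both convergences is posed there as an open question.

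Linear relaxation is a relative of the Krasnosel'ski\u\i--Mann iteration for nonexpansive maps, see \cite{Ish} and, for maps of cones, \cite{Lins}. For that iteration one has the following estimate, obtained for constant steps in \cite{BB}.

\begin{quoted}[Cominetti, Soto and Vaisman \cite{CSV}]
Let $F$ be a nonexpansive self-map of a bounded convex subset $\mathcal C$ of a normed space. Let $u_0\in\mathcal C$ and $u_{k+1}=(1-\alpha_k)u_k+\alpha_kFu_k$ with $\alpha_k\in(0,1)$. Then for $n\ge1$
\begin{equation}\label{E-CSV}
\|Fu_n-u_n\|\le\operatorname{diam}(\mathcal C)\Bigl(\pi\sum_{k<n}\alpha_k(1-\alpha_k)\Bigr)^{-1/2}.
\end{equation}
\end{quoted}

Gaubert and Stott \cite{GS} applied such estimates to the joint spectral radius of nonnegative matrices; see also \cite{AGMM}. They use geometric instead of arithmetic means, for an order-preserving homogeneous map of the orthant having a positive eigenvector. They bound the logarithmic gap between the upper and lower estimates by $4L/\sqrt{\pi n}$, where $L$ is the logarithm of the eccentricity of the initial vector with respect to the eigenvector \cite[Corollary~13]{GS}. After a rescaling, (\ref{E-CSV}) also applies to linear relaxation and gives an error of order $(e^L-1)/\sqrt n$ with $L=\ln\ecc(N_0,N^*)$, see Section~\ref{S-norms}. Bounds of this type need a Barabanov norm to exist. They also involve the distance to this unknown norm, which can be arbitrarily large for sets close to reducible ones.

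We remove both restrictions for the upper bounds $\rho^+(N_n)$. With suitable parameters their error, divided by $\rho^+(N_0)$, is $O(\sqrt{m/n})$ uniformly over all matrix sets and all initial norms. This order is optimal in $m$ and $n$ jointly for $m\ge2$, $n\ge4m$. When a Barabanov norm exists, we also replace the factor $e^L-1$ by $\sqrt L$, for both bounds and all sufficiently large $n$.

The proof has two ingredients. The first is a family of linear inequalities between $N_n$ and $TN_n$. Sums of Bernoulli variables enter it, as they do in \cite{CSV}. It can be seen as a discrete nonlinear analogue of the gradient estimates of Hamilton \cite{Ham} and of Bakry and Ledoux \cite{BL} for the heat flow. The second ingredient concerns almost extremal norms. In answering questions of Epperlein and Wirth \cite{EW}, Colbrook and Stepaniants \cite[Corollary~2.8]{CS} showed that, for matrices of spectral norm at most one and $0<\eps\le 2m^2$, there is a norm $V$ with $\rho^+(V)\le\rho+\eps$ and with eccentricity at most $m(2m^2/\eps)^{m-1}$ relative to the Euclidean norm. Direct use of this bound would leave a factor logarithmic in $m$ and $n$ in the rate. We prove that, if $\ln(\rho^+(N)/\rho)$ exceeds $\eps\le1$, it can be reduced by $\eps/2$ at the cost of an eccentricity $e^{O(m)}$ independent of $\eps$. The idea of shortening long gaps between the scales of two norms appears in \cite{CS}. Here it is carried out without coordinates, by real interpolation.

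Section~\ref{S-scheme} describes the procedure and states the results. Section~\ref{S-proof} contains the proofs of the convergence theorems. In Section~\ref{S-ex} we construct the examples showing their sharpness and discuss what they leave open.

\section{The relaxation scheme and its rate of convergence}\label{S-scheme}

Fix a norm $N_0$ and a vector $\xi$ with $N_0(\xi)=1$. The \emph{LR-procedure} repeats two steps.
\medskip

LR$_1$: \emph{given $N_n$, find $\rho_n^\pm=\rho^\pm(N_n)$ and choose numbers $\lambda_n\in(0,1)$ and $\gamma_n>0$;}

LR$_2$: \emph{with $c_n>0$ determined by the condition $N_{n+1}(\xi)=1$, set}
\begin{equation}\label{E-LR}
N_{n+1}=c_n\bigl(\lambda_nN_n+(1-\lambda_n)\gamma_n^{-1}TN_n\bigr).
\end{equation}

The parameters may be chosen by any rule, adaptive or not. The norm $N_{n+1}$ is proportional to $N_n+h_nTN_n$, where $h_n=(1-\lambda_n)/(\lambda_n\gamma_n)$. We measure the progress of the procedure by the quantity
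\[
\tau_n=\sum_{k<n}\nu(h_k\rho_k^+),\qquad\text{where}\quad \nu(t)=\frac{t}{(1+t)^2}.
\]
It is known during the computation, and $\tau_n\le n/4$. We will often use the elementary inequality
\begin{equation}\label{E-nu}
\nu(ct)\ge\min\{c,c^{-1}\}\,\nu(t),\qquad c,t>0.
\end{equation}

\begin{remark}\label{R-new}
If $\gamma_k=\rho_k^+$, then $\tau_n=\sum_{k<n}\lambda_k(1-\lambda_k)$. If also $\lambda_k=1/2$, then $\tau_n=n/4$.
\end{remark}

\begin{remark}\label{R-old}
The procedure of \cite{Koz} has $\gamma_k=TN_k(\xi)$, so that $c_k=1$. A variant with arbitrary $\gamma_k\in[\rho_k^-,\rho_k^+]$ is mentioned there too. Suppose that $\rho_0^->0$. This means that the matrices have no common null vector, and is true for irreducible sets. Then (\ref{E-nu}) and Lemma~\ref{L-mon} below give, for both variants,
\[
\frac{\rho_0^-}{\rho_0^+}\sum_{k<n}\lambda_k(1-\lambda_k)\le\tau_n\le
\frac{\rho_0^+}{\rho_0^-}\sum_{k<n}\lambda_k(1-\lambda_k).
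\]
In particular, under the assumptions of \cite{Koz} the quantity $\tau_n$ grows linearly.
\end{remark}

Our main result makes no assumption on the structure of $\setA$.

\begin{theorem}\label{T-main}
There is an absolute constant $C$ (one may take $C=10^9$) such that for every set $\setA$, every initial norm and every choice of the parameters
\begin{equation}\label{E-main}
0\le\rho_n^+-\rho\le\rho_0^+\sqrt{\frac{Cm}{\tau_n}},\qquad n\ge1.
\end{equation}
More precisely, if $\tau_n\ge Cm$ then
\begin{equation}\label{E-main2}
\rho_n^+\le\max\Bigl\{\rho\,e^{\sqrt{Cm/\tau_n}},\ \rho_0^+e^{-\tau_n/(Cm)}\Bigr\}.
\end{equation}
If $\tau_n\to\infty$, then $\rho_n^+\to\rho$ and $\rho_n^-\to\rho_{\min}$.
\end{theorem}

In (\ref{E-main2}) the quality $\rho_0^+$ of the initial norm affects only an exponentially small term. In the presence of a Barabanov norm there is also a two-sided estimate that does not involve the dimension. For $a>0$ put
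\[
\sigma_n^2(a)=\sum_{k<n}\nu(h_ka).
\]
By (\ref{E-nu}) and Lemma~\ref{L-mon} below, this is comparable with $\tau_n$:
\begin{equation}\label{E-clock}
\frac{a}{\rho_0^+}\,\tau_n\le\sigma_n^2(a)\le\frac{\rho_0^+}{a}\,\tau_n\qquad\text{for }0<a\le\rho.
\end{equation}

\begin{theorem}\label{T-bar}
Suppose that $\setA$ has a Barabanov norm $N^*$, and let $L=\ln\ecc(N_0,N^*)$. If $n\ge1$ and $\sigma_n^2(\rho)\ge16L$, then
\begin{equation}\label{E-two}
|\rho_n^\pm-\rho|\le\frac{4\rho\sqrt L}{\sigma_n(\rho)}.
\end{equation}
If $\tau_n\to\infty$, then the norms $N_n$ converge to a Barabanov norm uniformly on bounded sets, and $\rho_n^+-\rho_n^-=o(\tau_n^{-1/2})$.
\end{theorem}

By Remark~\ref{R-old}, Theorem~\ref{T-bar} contains the main result of \cite{Koz}. The next theorem shows that neither $\sqrt m$ in (\ref{E-main}) nor $\sqrt L$ in (\ref{E-two}) can be replaced by a function of slower growth.

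\begin{theorem}\label{T-low}
For every $m\ge2$ and $\tau\ge m$ there are an irreducible pair of $m\times m$ matrices with $\rho=1$, a Barabanov norm $N^*$ for it, and an initial norm with $\rho_0^+<2$ and $\ecc(N_0,N^*)=2^{m-1}$, with the following property. For every choice of the parameters and every $n$ with $\tau_n\le\tau$,
\[
|\ln\rho_n^\pm|\ge\frac1{100}\sqrt{\frac{m-1}{\tau}}.
\]
\end{theorem}

Let $m\ge2$ and $n\ge4m$, and apply Theorem~\ref{T-low} with $\tau=n/4$. For $\lambda_k=1/2$ and $\gamma_k=\rho_k^+$ we obtain
\[
\frac1{100}\sqrt{\frac{m-1}{n}}\ \le\ \sup_{\setA,\,N_0}\frac{\rho_n^+-\rho}{\rho_0^+}\ \le\ 2\sqrt{\frac{Cm}{n}},
\]
and the left inequality holds for every other rule of choosing the parameters as well.

The last theorem concerns a fixed matrix set. It shows that the condition $\tau_n\to\infty$ cannot be weakened, that $o(n^{-1/2})$ cannot be improved, and that there is no general rate of convergence for the norms.

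\begin{theorem}\label{T-slow}
Let $\setA$ consist of the rotation of $\R^2$ through an angle $\theta$ with $\theta/\pi$ irrational, and let $N_0(x)=|x_1|+|x_2|$. This set is irreducible, $\rho=1$, and its Barabanov norms are the multiples of the Euclidean norm $N^*$.

\textup{(i)} If the sequence $\tau_n$ is bounded, then none of $\rho_n^+$, $\rho_n^-$, $\ecc(N_n,N^*)$ tends to $1$.

\textup{(ii)} For every positive sequence $\delta_n\to0$ the angle $\theta$ can be chosen so that, for every choice of the parameters,
\[
\limsup_{n\to\infty}\frac{\sqrt n\,|\rho_n^\pm-1|}{\delta_n}=\infty,\qquad
\limsup_{n\to\infty}\frac{\ecc(N_n,N^*)-1}{\delta_n}=\infty.
\]
\end{theorem}

\section{Proof of the convergence theorems}\label{S-proof}

Theorems~\ref{T-main} and~\ref{T-bar} will be derived from three assertions, in which $C_0=72000$ and $C_1=4\cdot10^7$.
\medskip

A1: \emph{Let $a>0$, let $V$ be a norm, let $L\ge\max\{2,\ln\ecc(N_0,V)\}$, and let $\sigma=\sigma_n(a)\ge4\sqrt L$. If $TV\le aV$, then $\rho_n^+\le a(1+4\sqrt L/\sigma)$. If $TV\ge aV$, then $\rho_n^-\ge a(1-4\sqrt L/\sigma)$.}
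\smallskip

A2: \emph{Let $N$ be a norm, $0<\eps\le1$ and $\rho^+(N)>e^{\eps}\rho$. Then there is a norm $V$ with $\rho^+(V)\le e^{-\eps/2}\rho^+(N)$ and $\ln\ecc(N,V)\le C_0m$.}
\smallskip

A3: \emph{Let $0<\eps\le1$ and $R>e^\eps\rho$. Then the sum of $\nu(h_i\rho_i^+)$ over all $i$ with $R\le\rho_i^+<e^{\eps/4}R$ is at most $C_1m/\eps^2$.}
\medskip

Assertion A1 says that the procedure catches up with any given norm. Assertion A2 says that a better norm can be found near the current one. Together they limit the time that the upper bound can spend near one level, which is Assertion A3.

\subsection{Monotonicity and rescaling}\label{S-resc}

The following fact is from \cite{Koz}; its proof does not use irreducibility.

\begin{lemma}\label{L-mon}
If $N$ is a norm, $h>0$ and $N'=N+hTN$, then $\rho^-(N)\le\rho^-(N')$ and $\rho^+(N')\le\rho^+(N)$. Hence $\rho_n^-$ is nondecreasing and $\rho_n^+$ is nonincreasing.
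\end{lemma}

\begin{proof}
If $TN\le bN$, then $N'\le(1+hb)N$, and so $TN'\le(1+hb)TN\le bN+hbTN=bN'$. The same argument works with all inequalities reversed.
\end{proof}

Given $a>0$, put $\hat T=a^{-1}T$ and $\alpha_k=h_ka/(1+h_ka)$, and define
\begin{equation}\label{E-U}
U_0=N_0,\qquad U_{k+1}=(1-\alpha_k)U_k+\alpha_k\hat TU_k.
\end{equation}
We call these the \emph{norms rescaled at level $a$}. By homogeneity $U_k$ is proportional to $N_k$, so $\rho^\pm(U_k)=\rho_k^\pm$. Moreover, $\sum_{k<n}\alpha_k(1-\alpha_k)=\sigma_n^2(a)$.

\subsection{Comparison with a sum of Bernoulli variables}

Let $a$, $V$ and $L$ be as in A1, and scale $V$ so that $N_0\le V\le e^LN_0$. Let $V_k$ be generated by the recursion (\ref{E-U}), with the same $\alpha_k$, from $V_0=V$. Since $T$ is order-preserving and homogeneous,
\begin{equation}\label{E-UV}
U_k\le V_k\le e^LU_k.
\end{equation}
We treat the two cases of A1 together, with the following notation:
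\[
\begin{array}{lll}
\text{case $(+)$, } TV\le aV: & (X_k,Y_k,Z_k,W_k)=(U_k,\hat TU_k,V_k,\hat TV_k), & q_k=\alpha_k;\\[3pt]
\text{case $(-)$, } TV\ge aV: & (X_k,Y_k,Z_k,W_k)=(\hat TU_k,U_k,\hat TV_k,V_k), & q_k=1-\alpha_k.
\end{array}
\]
In both cases Lemma~\ref{L-mon} and (\ref{E-UV}) give $W_k\le Z_k$ and $Y_k\le V_k$, and
\[
U_{k+1}=(1-q_k)X_k+q_kY_k,\qquad V_{k+1}=(1-q_k)Z_k+q_kW_k.
\]

Let $S_n$ be a sum of independent Bernoulli variables with means $q_0,\dots,q_{n-1}$. For $j\in\Z$ put $p_n(j)=\mathbf P(S_n=j)$, $F_n(j)=\mathbf P(S_n\ge j)$ and
\begin{equation}\label{E-d}
d_n(j)=p_n(j)F_n(j-1)-p_n(j-1)F_n(j)=p_n(j)F_n(j)-p_n(j-1)F_n(j+1).
\end{equation}
The numbers $p_n(0),\dots,p_n(n)$ are positive. They are the coefficients of a polynomial with real roots, so they form a log-concave sequence by Newton's inequalities. Consequently
\[
d_n(j)=\sum_{k\ge j}\bigl(p_n(j)p_n(k-1)-p_n(j-1)p_n(k)\bigr)\ge0.
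\]

\begin{lemma}\label{L-comp}
For all $n\ge0$ and $0\le j\le n+1$,
\begin{equation}\label{E-comp}
p_n(j)\,Y_n\le p_n(j-1)\,X_n+d_n(j)\,V_n.
\end{equation}
\end{lemma}

\begin{proof}
For $j=0$ the inequality reduces to $Y_n\le V_n$, and for $j=n+1$ its left side vanishes. In particular it holds for $n=0$. Assume it for some $n$. It remains to prove it for $n+1$ and $1\le j\le n+1$.

We drop the index $n$, mark the objects with index $n+1$ by a prime, and write $q=q_n$, $\bar q=1-q$. Within this proof a subscript $i$ on $p$, $F$ or $d$ denotes the value at $j-i$. Thus $p_1>0$ and
\[
p_i'=\bar qp_i+qp_{i+1},\quad F_i'=F_i+qp_{i+1},\quad F_1=F_0+p_1,\quad
d_0=p_0F_1-p_1F_0,\quad d_1=p_1F_1-p_2F_0.
\]
Put $D=p_1^2-p_0p_2\ge0$. Substitution gives
\[
p_0d_1-p_1d_0=DF_0,\qquad p_1d_1-p_2d_0=DF_1,\qquad d_0'=\bar qd_0+qd_1-q\bar qD.
\]
Hence the numbers $\beta_1=p_0'd_1$ and $\beta_0=p_1'd_0$ satisfy
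\begin{equation}\label{E-beta}
\beta_1-\beta_0=D(\bar qF_0+qF_1)\ge0,\qquad q\beta_1+\bar q\beta_0=p_1d_0'.
\end{equation}

Since $U'=\bar qX+qY$, the induction hypothesis for $j-1$ and for $j$ yields, respectively,
\begin{equation}\label{E-pair}
p_1U'\le p_1'X+qd_1V,\qquad p_0'Y\le p_1U'+\bar qd_0V.
\end{equation}
All coefficients here are nonnegative, so $\hat T$ may be applied to either inequality term by term. In case $(+)$ apply it to the first one and keep the second:
\[
p_1Y'\le p_1'Y+qd_1W,\qquad p_0'Y\le p_1X'+\bar qd_0Z.
\]
In case $(-)$ keep the first one and apply it to the second:
\[
p_1Y'\le p_1'X+qd_1W,\qquad p_0'X\le p_1X'+\bar qd_0Z.
\]
In either case add the two inequalities with weights $p_0'$ and $p_1'$. The result is
\begin{align*}
p_1(p_0'Y'-p_1'X')&\le q\beta_1W+\bar q\beta_0Z\\
&=(q\beta_1+\bar q\beta_0)(qW+\bar qZ)-q\bar q(\beta_1-\beta_0)(Z-W)\le p_1d_0'V',
\end{align*}
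where we used (\ref{E-beta}) and $W\le Z$. Division by $p_1$ completes the induction.
\end{proof}

\subsection{Proof of Assertion A1}

Fix $n$ and drop it from the notation; in particular, $V$ now stands for $V_n$. The variance of $S$ is $\sigma^2$. Put $s=2\sqrt L/\sigma\le1/2$, and let $j\in\{0,\dots,n\}$ maximize $p(j)e^{sj}$. Then
\[
p(j-1)\le e^sp(j),\qquad p(j)\ge e^sp(j+1).
\]
By (\ref{E-d}), the inequalities (\ref{E-comp}) for $j$ and $j+1$ can be written as
\begin{align*}
p(j)\bigl(Y-F(j)V\bigr)&\le p(j-1)\bigl(X-F(j+1)V\bigr),\\
p(j+1)\bigl(Y-F(j)V\bigr)&\le p(j)\bigl(X-F(j+1)V\bigr).
\end{align*}
At points where $X\ge F(j+1)V$ use the first of them. At other points use the second; such points exist only if $F(j+1)>0$, and then $p(j+1)>0$. We get $Y-F(j)V\le e^s(X-F(j+1)V)$ everywhere. Since $F(j)-e^sF(j+1)\le p(j)$, it follows that
\begin{equation}\label{E-tilt}
Y\le e^sX+p(j)V.
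\end{equation}

To estimate $p(j)$, put $\Lambda(t)=\ln\E e^{tS}$. For $t\ge0$ the distribution $p(k)e^{tk-\Lambda(t)}$ is again that of a sum of independent Bernoulli variables, whose odds are the original ones multiplied by $e^t$. Its mean is $\Lambda'(t)$ and its variance is $\Lambda''(t)$. A Bernoulli variable with odds $o$ has variance $\nu(o)$, so $\Lambda''(t)\ge e^{-t}\sigma^2$ by (\ref{E-nu}). Therefore
\[
s\Lambda'(s)-\Lambda(s)=\int_0^st\Lambda''(t)\,dt\ge\tfrac12e^{-s}\sigma^2s^2\ge L.
\]

We need two facts about a sum of independent Bernoulli variables with variance $v>0$. First, each of its modes differs from its mean by at most one (Darroch \cite{Dar}). Second, its characteristic function has modulus at most $e^{-v(1-\cos t)}\le e^{-2vt^2/\pi^2}$ for $|t|\le\pi$, so by Fourier inversion each value has probability at most $\sqrt{\pi/(8v)}$. Apply them to the distribution with $t=s$, of which $j$ is a mode. We obtain $j\ge\Lambda'(s)-1$ and
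\[
p(j)\le\sqrt{\frac\pi8}\,\frac{e^{s/2}}{\sigma}\,e^{\Lambda(s)-sj}
\le\sqrt{\frac\pi8}\,\frac{e^{3s/2}}{\sigma}\,e^{-L}
\le\frac{\sqrt2}{\sigma}\,e^{-L}\le\frac{\sqrt L}{\sigma}\,e^{-L}.
\]
Now (\ref{E-UV}) and (\ref{E-tilt}) give $Y\le e^sX+\frac s2U$. In case $(+)$ this implies $\rho_n^+/a\le e^s+s/2\le1+2s$. In case $(-)$ it implies $\rho_n^-/a\ge e^{-s}(1-s/2)\ge1-2s$. Since $2s=4\sqrt L/\sigma$, Assertion A1 is proved. \qed

\subsection{The scales of a pair of norms}

For norms $N$, $V$ in $\R^m$ and $u\in\R$ consider the norms
\[
K_u(x)=\min_{y+z=x}\bigl(e^uN(y)+V(z)\bigr),\qquad J_u(x)=\max\{e^uN(x),V(x)\}.
\]
These are Peetre's $K$- and $J$-functionals, see \cite{BeL}. Put
\[
\omega(u)=\max_{x\ne0}\frac{K_u(x)}{J_u(x)}.
\]
For $j=\lfloor u\rfloor$ we have $K_j\ge e^{-1}K_u$ and $J_j\le J_u$, whence
\begin{equation}\label{E-omega}
\omega(\lfloor u\rfloor)\ge e^{-1}\omega(u).
\end{equation}
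The next lemma shows that $\omega$ is small at all but $O(m)$ integer scales. It is the only place where the dimension enters the estimates. The proof uses the familiar comparison of trace and rank.

\begin{lemma}\label{L-trace}
$\sum_{j\in\Z}\omega(j)\le5m$.
\end{lemma}

\begin{proof}
Choose $x_j$ with $J_j(x_j)=1$ and $K_j(x_j)=\omega(j)$. By the Hahn--Banach theorem there are linear functionals $f_j$ with $|f_j|\le K_j$ and $f_j(x_j)=\omega(j)$. Then
\[
|f_i(x_j)|\le K_i(x_j)\le\min\{e^iN(x_j),V(x_j)\}\le\min\{e^{i-j},1\}.
\]
For a finite set $I\subset\Z$, the matrix $G$ with entries $G_{ij}=e^{(j-i)/2}f_i(x_j)$, $i,j\in I$, has rank at most $m$, and $|G_{ij}|\le e^{-|i-j|/2}$. So $G$ has at most $m$ nonzero eigenvalues, counted with multiplicity. Each of them has modulus at most $\sum_{k\in\Z}e^{-|k|/2}<5$. Hence $\sum_{j\in I}\omega(j)=\operatorname{tr}G\le5m$.
\end{proof}

\subsection{Proof of Assertion A2}

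Dividing the matrices by $\rho^+(N)$ we may assume that $\rho^+(N)=1$ and $\rho<e^{-\eps}$. For $0\le t\le\eps$ put
\[
V^{(t)}=\sup_{k\ge0}e^{tk}T^kN,\qquad H(t)=\ln\max_{x\ne0}\frac{V^{(t)}(x)}{N(x)}.
\]
For all large $k$ we have $e^{\eps k}T^kN\le N$. So the supremum is a maximum over a finite range of $k$ independent of $t$. Thus $V^{(t)}$ is a norm, $H$ is continuous and nonnegative, and
\[
N\le V^{(t)}\le e^{H(t)}N,\qquad TV^{(t)}\le e^{-t}V^{(t)}.
\]
It suffices to prove that $H(\eps/2)\le C_0m$.

\begin{lemma}\label{L-half}
If $0<t\le\eps$ and $0<\eta\le1/2$, then $H((1-\eta)t)\le\frac12H(t)+125m/\eta^2$.
\end{lemma}

\begin{proof}
Write $V=V^{(t)}$ and $H=H(t)$, and form $K_u$, $J_u$, $\omega$ from $N$ and $V$. Let $\Omega$ be the union of the intervals $[j,j+2]$ over all integers $j$ with $\omega(j)\ge\eta^2/25$. By Lemma~\ref{L-trace} its length satisfies $|\Omega|\le250m/\eta^2$. Let $\psi$ be the continuous piecewise linear function with $\psi(0)=0$ that has slope $\eta$ on $\Omega$ and slope $1/2$ elsewhere. Define
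\begin{equation}\label{E-W}
W(x)=\sup_{u\in\R}e^{-\psi(u)}K_u(x).
\end{equation}
We have $K_u=e^uN$ for $u\le0$ and $K_u=V$ for $u\ge H$. So the supremum is attained on $[0,H]$, and $W$ is a norm. Since $K_u\le e^uN$, the function $u-\psi(u)$ increases, and $\psi(H)\ge(H-|\Omega|)/2$, we get
\begin{equation}\label{E-Wecc}
N\le W\le e^{H-\psi(H)}N\le e^{H/2+125m/\eta^2}N.
\end{equation}

We claim that \emph{if $x\ne0$ and the supremum in (\ref{E-W}) is attained at $u$, then $[u,u+1]\subset\Omega$.} Scale $x$ so that $K_u(x)=1$, and define $w>0$ by $e^{w/2}=4/\eta$. The slopes of $\psi$ lie in $[\eta,1/2]$, so maximality gives $K_{u-1}(x)\le e^{-\eta}$ and $K_{u+w}(x)\le e^{w/2}$. Let $x=y_1+z_1$ and $x=y_2+z_2$ be optimal decompositions for these two norms. Then
\[
e^uN(y_1)\le e,\qquad V(z_1)\le e^{-\eta},\qquad e^uN(y_2)\le\eta/4,\qquad V(z_2)\le4/\eta.
\]
The vector $g=y_1-y_2=z_2-z_1$ therefore satisfies
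\[
J_u(g)\le\max\{e+\eta/4,\ 4/\eta+1\}\le\frac9{2\eta}.
\]
Since $x=y_2+z_1+g$,
\[
1=K_u(x)\le e^uN(y_2)+V(z_1)+K_u(g)\le\frac\eta4+e^{-\eta}+\frac{9\,\omega(u)}{2\eta}.
\]
Here $1-e^{-\eta}\ge3\eta/4$, so $\omega(u)\ge\eta^2/9$. By (\ref{E-omega}) we have $\omega(\lfloor u\rfloor)\ge\eta^2/25$, which proves the claim.

The inequalities $TN\le N$ and $TV\le e^{-t}V$ imply $K_u(A_ix)\le e^{-t}K_{u+t}(x)$ for all $u$, $i$ and $x$. Suppose that $A_ix\neq0$, and let $u$ be a point at which the supremum defining $W(A_ix)$ is attained. As $t\le1$, the claim gives $\psi(u+t)-\psi(u)=\eta t$. Hence
\[
W(A_ix)\le e^{-\psi(u)-t}K_{u+t}(x)\le e^{\psi(u+t)-\psi(u)-t}W(x)=e^{-(1-\eta)t}W(x).
\]
Thus $TW\le e^{-(1-\eta)t}W$. Together with $N\le W$ this gives $V^{((1-\eta)t)}\le W$, and the lemma follows from (\ref{E-Wecc}).
\end{proof}

The term $\frac12H(t)$ is removed by an absorption argument of the kind used in elliptic regularity theory, cf.\ \cite{GG}. Let $t_0$ maximize $(\eps-t)^2H(t)$ on $[\eps/2,\eps]$. If the maximum is zero, then $H(\eps/2)=0$. Otherwise $\delta=\eps-t_0>0$. Put $t=t_0+\delta/4$ and $\eta=\delta/(4t)$. Then
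\[
(1-\eta)t=t_0,\qquad \frac{\delta}{4\eps}\le\eta\le\frac14,\qquad H(t)\le\frac{16}9H(t_0).
\]
Lemma~\ref{L-half} gives $H(t_0)\le\frac89H(t_0)+2000\,m\eps^2/\delta^2$. Therefore
\[
(\eps/2)^2H(\eps/2)\le\delta^2H(t_0)\le18000\,m\eps^2,
\]
that is, $H(\eps/2)\le C_0m$. Assertion A2 is proved. \qed

\subsection{Proof of Assertion A3}

By Lemma~\ref{L-mon} the indices $i$ with $R\le\rho_i^+<e^{\eps/4}R$ are consecutive. Suppose that there are some. Let $k$ be the first of them and let $l$ be any of them. Put $L=C_0m$ and $a=e^{-\eps/2}\rho_k^+$. By A2 there is a norm $V$ with $TV\le aV$ and $\ln\ecc(N_k,V)\le L$. For $k\le i\le l$ we have $a\le\rho_i^+\le2a$, so by (\ref{E-nu})
\[
\sigma^2:=\sum_{k\le i<l}\nu(h_ia)\ge\frac{\tau_l-\tau_k}{2}.
\]
If $\tau_l-\tau_k\ge512L/\eps^2$, then $4\sqrt L/\sigma\le\eps/4$. Assertion A1, applied to the procedure started from $N_k$, then gives
\[
\rho_l^+\le a(1+\eps/4)\le e^{-\eps/4}\rho_k^+<R,
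\]
contrary to the choice of $l$. Hence $\tau_{l+1}-\tau_k\le512L/\eps^2+1/4\le C_1m/\eps^2$, which proves A3. \qed

\subsection{Completion of the proof of Theorem~\ref{T-main}}

Let $\tau_n\ge Cm$ and put $\eps=\sqrt{Cm/\tau_n}\le1$. To prove (\ref{E-main2}) we assume that $\rho_n^+>e^\eps\rho$ and show that $\ell=\ln(\rho_0^+/\rho_n^+)$ is at least $\tau_n/(Cm)$. Define
\[
y_0=\eps,\qquad \eps_j=\min\{y_j,1\},\qquad y_{j+1}=y_j+\eps_j/4,\qquad R_j=e^{y_j-\eps}\rho_n^+.
\]
The intervals $[R_j,R_{j+1})$ cover $[\rho_n^+,\infty)$, and so they contain all $\rho_i^+$ with $i<n$. Also $R_j>e^{\eps_j}\rho$ and $R_{j+1}=e^{\eps_j/4}R_j$. By A3 the $j$th interval contributes at most $C_1m/\eps_j^2$ to $\tau_n$.

As long as $y_j<1$ we have $\eps_j=(5/4)^j\eps$, so these intervals contribute at most $3C_1m/\eps^2$ in total. Any other interval contributes at most $C_1m$, and does so only if $R_j\le\rho_0^+$. In that case $1\le y_j\le1+\ell$, which holds for at most $4\ell+1$ indices $j$. Since $C\ge8C_1$,
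\[
\tau_n\le4C_1m(\eps^{-2}+\ell)\le\frac{\tau_n}2+\frac{Cm\ell}2 .
\]
This proves (\ref{E-main2}).

The estimate (\ref{E-main}) is trivial for $\tau_n<Cm$. For $\tau_n\ge Cm$, by (\ref{E-main2}), either $\rho_n^+-\rho\le(1-e^{-\eps})\rho_n^+\le\eps\rho_0^+$ or $\rho_n^+\le e^{-1/\eps^2}\rho_0^+\le\eps\rho_0^+$. So (\ref{E-main}) holds, and $\rho_n^+\to\rho$ if $\tau_n\to\infty$.

It remains to find the limit of $\rho_n^-$ when $\tau_n\to\infty$. In view of (\ref{E-bounds}) it suffices to show that $\lim\rho_n^-\ge a$ whenever $0<a<\rho_{\min}$. The set
\[
\mathcal E=\Bigl\{x:\ \sup_ka^{-k}T^kN_0(x)<\infty\Bigr\}
\]
is an invariant subspace. If it were nonzero, the defining bound applied to a basis of $\mathcal E$ would give $\rho(\setA|_{\mathcal E})\le a$. So $\mathcal E=\{0\}$, and for each $x\ne0$ there is $k\ge1$ with $a^{-k}T^kN_0(x)>N_0(x)$. By compactness of the unit sphere one can take $k\le k_0$ with $k_0$ independent of $x$. As $T$ commutes with maxima, the norm $V=\max_{0\le k<k_0}a^{-k}T^kN_0$ satisfies
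\[
a^{-1}TV=\max_{1\le k\le k_0}a^{-k}T^kN_0\ge V.
\]
By (\ref{E-clock}) we have $\sigma_n(a)\to\infty$, and A1 gives $\lim\rho_n^-\ge a$. \qed

\subsection{Convergence of the norms: proof of Theorem~\ref{T-bar}}\label{S-norms}

Here $\rho=\rho^+(N^*)>0$. For $L\ge2$ the estimate (\ref{E-two}) is Assertion A1 with $V=N^*$ and $a=\rho$.

For $L<2$ it follows from (\ref{E-CSV}). Indeed, for any $L$, scale $N^*$ so that $N_0$ belongs to the convex set $\mathcal C$ of norms $U$ with $e^{-L}N^*\le U\le N^*$. The map $\hat T=\rho^{-1}T$ sends $\mathcal C$ to itself. It is nonexpansive for the norm $\sup_{x\ne0}|f(x)|/N^*(x)$ on continuous homogeneous functions $f$, because $U\le U'+\delta N^*$ implies $\hat TU\le\hat TU'+\delta N^*$. The diameter of $\mathcal C$ is $1-e^{-L}$. Applying (\ref{E-CSV}) to the norms $U_n$ rescaled at level $\rho$, and using $N^*\le e^LU_n$, we obtain
\[
|\rho_n^\pm-\rho|\le\frac{\rho\,(e^L-1)}{\sqrt\pi\,\sigma_n(\rho)}.
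\]
If $L<2$, then $e^L-1\le4L\le4\sqrt{\pi L}$, and (\ref{E-two}) follows.

Now let $\tau_n\to\infty$. Then $\rho_n^\pm\to\rho$ by (\ref{E-clock}) and (\ref{E-two}), and we conclude as in \cite{Koz}. By the Arzel\`a--Ascoli theorem a subsequence of $U_n\in\mathcal C$ converges uniformly on bounded sets to a norm $U$, and $TU=\rho U$. The recursion (\ref{E-U}) preserves the inequalities $(1-\delta)U\le U_n\le(1+\delta)U$. So the whole sequence $U_n$ converges to $U$, and $N_n=U_n/U_n(\xi)$ converges to the Barabanov norm $U/U(\xi)$.

Finally, apply (\ref{E-two}) to the procedure started from $N_k$, with $U$ in place of $N^*$. This gives
\[
\limsup_{n\to\infty}\sigma_n(\rho)\,|\rho_n^\pm-\rho|\le4\rho\sqrt{\ln\ecc(N_k,U)}.
\]
The right side tends to zero as $k\to\infty$. By (\ref{E-clock}), $\rho_n^+-\rho_n^-=o(\tau_n^{-1/2})$. \qed

\section{Sharpness examples and final remarks}\label{S-ex}

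In both examples $\rho=1$, and $U_n$, $\alpha_k$ refer to the rescaling (\ref{E-U}) at level $1$.

\begin{example}[proof of Theorem~\ref{T-low}]
Put $d=m-1$ and identify $\R^m$ with the space of homogeneous polynomials $P(z_1,z_2)$ of degree $d$. Let
\[
N^*(P)=\max_{z_1^2+z_2^2\le1}|P(z)|,\qquad N_0(P)=\max_{z_1^2+z_2^2/4\le1}|P(z)|.
\]
Then $N^*\le N_0\le2^dN^*$, with equalities at $z_1^d$ and $z_2^d$ respectively. So $\ecc(N_0,N^*)=2^d$. Set
\[
K=\bigl\lceil33\sqrt{d\tau}\,\bigr\rceil\le34\sqrt{d\tau},\qquad\theta=\frac{\pi}{2K},\qquad
\eta=2d\theta\le\frac{\pi}{33}\sqrt{\frac d\tau}<\frac18 .
\]
Denote by $R_\varphi$ the rotation through $\varphi$, and put $A^tP=P\circ R_{t\theta}$ for real $t$. In the norm $(z_1^2+z_2^2/4)^{1/2}$ the operator $R_{\pi/2}$ has norm $2$, so $R_\varphi=\exp(\varphi R_{\pi/2})$ has norm at most $e^{2|\varphi|}$. Consequently
\begin{equation}\label{E-group}
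e^{-\eta|t|}N_0(P)\le N_0(A^tP)\le e^{\eta|t|}N_0(P).
\end{equation}

The operator $A=A^1$ is an isometry of $N^*$. Its eigenvalues $e^{\mathrm i(d-2j)\theta}$, $0\le j\le d$, are distinct, so it has finitely many invariant subspaces. Choose an operator $B$ that preserves none of the nontrivial ones, and scale it so that $N^*(BP)\le2^{-d}N^*(P)$ for all $P$. The pair $\setA=\{A,B\}$ is irreducible, $\rho=1$, and $N^*$ is a Barabanov norm. By induction $N^*\le U_n\le2^dN^*$, and so
\[
U_n(BP)\le N^*(P)=N^*(AP)\le U_n(AP).
\]
Hence $TU_n=U_n\circ A$ for all $n$. It follows that $\rho_0^+\le e^{\eta}<1.14$ and
\[
U_n(P)=\E\,N_0(A^SP),
\]
where $S$ is a sum of independent Bernoulli variables with means $\alpha_0,\dots,\alpha_{n-1}$.

Let $\tau_n\le\tau$, and let $\mu$ and $\sigma^2$ be the mean and the variance of $S$. By (\ref{E-clock}) we have $\sigma^2\le1.14\,\tau$, and so $64\eta^2\sigma^2\le0.67d<d\ln2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\E e^{s(S-\mu)}\le e^{s^2\sigma^2}$ for $|s|\le1$. Thus the number $M=\E e^{\eta|S-\mu|}$ satisfies
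\[
M^8\le\E e^{8\eta|S-\mu|}\le2e^{64\eta^2\sigma^2}\le2^{d+1}\le2^{2d}.
\]
Take $P=A^{-\mu}z_1^d$ and $Q=A^KP=\pm A^{-\mu}z_2^d$. By (\ref{E-group}) and Jensen's inequality,
\[
U_n(P)\le M,\qquad U_n(Q)\ge2^d\,\E e^{-\eta|S-\mu|}\ge2^d/M.
\]
So $U_n(Q)\ge2^{d/2}U_n(P)$. Since $A^KP=Q$ and $A^KQ=\pm P$, we get $(\rho_n^+)^K\ge2^{d/2}$ and $(\rho_n^-)^K\le2^{-d/2}$. Therefore
\[
|\ln\rho_n^\pm|\ge\frac{d\ln2}{2K}\ge\frac{\ln2}{68}\sqrt{\frac d\tau}\ge\frac1{100}\sqrt{\frac d\tau},
\]
and Theorem~\ref{T-low} is proved. \qed
\end{example}

\begin{example}[proof of Theorem~\ref{T-slow}]
The rotation has no real eigenvector, and its orbits are dense in circles. This gives the preliminary statements of the theorem. The functions $f_n(\varphi)=U_n(\cos\varphi,\sin\varphi)$ satisfy
\[
f_{n+1}(\varphi)=(1-\alpha_n)f_n(\varphi)+\alpha_nf_n(\varphi+\theta),\qquad
f_0(\varphi)=\frac4\pi-\frac8\pi\sum_{q\ge1}\frac{\cos4q\varphi}{16q^2-1}.
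\]
Put $\zeta_q=|e^{4\mathrm iq\theta}-1|$. For the Fourier coefficients of $f_n$ we obtain
\begin{equation}\label{E-four}
b_n(q):=\frac{|\hat f_n(4q)|}{\hat f_n(0)}=\frac1{16q^2-1}\prod_{k<n}\bigl(1-\alpha_k(1-\alpha_k)\zeta_q^2\bigr)^{1/2}.
\end{equation}
The function $g=f_n(\cdot+\theta)-f_n$ has mean zero, and $(\rho_n^--1)f_n\le g\le(\rho_n^+-1)f_n$. So the mean of $|g|$ is at most $2|\rho_n^\pm-1|\hat f_n(0)$ for either sign. This mean is at least $|\hat g(4q)|=\zeta_q|\hat f_n(4q)|$. Also $|\hat f_n(4q)|\le\max f_n-\min f_n$ and $\hat f_n(0)\ge\min f_n$. Hence
\begin{equation}\label{E-lowf}
|\rho_n^\pm-1|\ge\tfrac12\zeta_qb_n(q),\qquad\ecc(N_n,N^*)-1\ge b_n(q).
\end{equation}

If $\tau_n$ is bounded, then $\sum\alpha_k(1-\alpha_k)<\infty$ by (\ref{E-clock}). As $0<\zeta_1<2$, no factor in (\ref{E-four}) vanishes for $q=1$, and $b_n(1)$ has a positive limit. This proves (i).

For (ii) regard $\zeta_q$ as a function of $\theta\in\R$. For $l\ge1$ let $G_l$ be the set of all $\theta$ for which there are integers $q,n\ge l$ with
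\[
\delta_n<q^{-3},\qquad \tfrac12<\sqrt n\,\zeta_q<1.
\]
This set is open. It is dense, since for each $q\ge l$ it contains a nonempty set of period $\pi/(2q)$. By Baire's theorem $\bigcap_lG_l$ contains an angle $\theta$ with $\theta/\pi$ irrational. Fix this angle, and for each $l$ take the corresponding $q$ and $n$. Whatever the parameters are, the product in (\ref{E-four}) is at least $(1-\frac1{4n})^{n/2}\ge\frac12$. So $b_n(q)\ge1/(32q^2)\ge l\delta_n/32$, and (\ref{E-lowf}) gives
\[
\sqrt n\,|\rho_n^\pm-1|\ge l\delta_n/128,\qquad\ecc(N_n,N^*)-1\ge l\delta_n/32.
\]
Since $l$ is arbitrary and $n\ge l$, statement (ii) follows. \qed
\end{example}

These results answer, in the worst-case sense, the two questions at the end of \cite{Koz}. Under the assumptions made there, the bounds $\rho_n^\pm$ have error $o(n^{-1/2})$, and no better rate holds for all irreducible sets. The norms admit no rate valid for all irreducible sets. This does not exclude faster convergence for particular classes of matrix sets.

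Some limitations should be noted. We count steps of the exact procedure, and say nothing about the cost of storing and updating the norms. The optimality in Theorem~\ref{T-low} is optimality among the procedures (\ref{E-LR}), not among all algorithms for the joint spectral radius. The uniform estimate (\ref{E-main}) concerns the upper bounds only; it cannot hold for the lower ones, because $\rho_{\min}$ may be smaller than $\rho$. Finally, we have made no attempt to optimize $C$. Its present value fixes the order of the error but is too large for practical use, and the best value is unknown to us.

\end{document}
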